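# Conditioning and Contiguity: A Sharp Sample Threshold for Spectrally Initialized Low-Rank Tensor Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank tensors are commonly estimated by a spectral initialization followed by iterative refinement of the factors. Tong, Ma, Prater-Bennette, Tripp and Chi showed that scaled gradient descent (ScaledGD) performs the refinement at a rate independent of the condition number $\kappa$, but their sample size grows with $\kappa$. This paper determines how much of that growth is unavoidable. For Gaussian regression of $n\times n\times n$ tensors of fixed multilinear rank $(r,r,r)$ with $1\ll\kappa\ll n^{1/4}$, there is a sharp threshold at $(r-1)\kappa^2n^{3/2}$ samples. Just above it, one sweep of orthogonal iteration followed by ScaledGD converges linearly. Just below it, no method that refines the spectral initialization with $o(\sqrt n/\kappa^2)$ adaptive contractions of the measurement tensors can find the weakest component, even with unlimited computation. The proof conditions exactly on singular subspaces computed from the same data that the method later queries. For tensor completion with $\kappa\le n^{1/12}$, we lower the factor $\kappa^3$ in the sample complexity of ScaledGD to $\kappa^2$ and show that this exponent is optimal.

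## 1 Introduction

Most scalable algorithms for low-rank tensor estimation have two stages. A spectral method examines the whole data set once and returns a rough estimate. A cheap iteration then improves its low-dimensional factors.

### 1.1 Low-rank tensor estimation

Let $X_\star\in\mathbb R^{n\times n\times n}$ have a Tucker decomposition of multilinear rank $(r,r,r)$. Its condition number $\kappa$ is the ratio of the largest to the smallest nonzero singular value among its three matricizations. We consider two observation models.

- *Tensor regression.* One observes $y_i=\langle A_i,X_\star\rangle$ for $m$ independent Gaussian tensors $A_i$.
- *Tensor completion.* One observes each entry independently with probability $p$.

Tong et al. [TMP+22] proved that spectrally initialized ScaledGD converges linearly, at a rate free of $\kappa$, in both models. For fixed rank and incoherence, the leading terms of their sample sizes are $\kappa^2n^{3/2}$ for regression and $\kappa^3n^{3/2}\log^3n$ for completion.

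### 1.2 A better refinement?

Preconditioning removes $\kappa$ from the iteration count, and one might hope that a better iteration also removes it from the sample size. With far fewer than $\kappa^2n^{3/2}$ samples, the initialization can still find the strong components of $X_\star$. Once these are fitted, the weak components dominate the residual. For matrices, stagewise methods exploit this successfully [JN15, CLY26]. This leads to the following question.

> *Can any fast refinement make up for a spectral initialization that misses the weak components of a tensor?*

For regression the answer is no, and we locate the transition with its leading constant.

### 1.3 A sharp threshold

Our main results are as follows; Table 1 compares them with earlier guarantees.

- *Tensor regression.* Let $m_\star=(r-1)\kappa^2n^{3/2}$ with $1\ll\kappa\ll n^{1/4}$. At $m=(1-\varepsilon)m_\star$, every refinement that accesses the design through contractions with pairs of vectors needs $\Omega(\sqrt n/\kappa^2)$ of them. This covers ScaledGD with any step sizes or preconditioners, Riemannian gradient and Gauss–Newton methods, and alternating least squares. At $m=(1+\varepsilon)m_\star$, a bounded number of contractions reaches the basin of ScaledGD.
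- *Tensor completion.* For $\kappa\le n^{1/12}$, the algorithm of [TMP+22] succeeds, unchanged, from $O(\kappa^2n^{3/2}\log^3n)$ entries. With $c\kappa^2n^{3/2}$ entries it can fail at every iteration.

| Problem | Method | Sample size | Outcome |
|---|---|---|---|
| Regression | Regularized GD [HWZ22], Gauss–Newton [LZ23] | $C\kappa^4n^{3/2}$ | recovery |
| Regression | ScaledGD [TMP+22] | $C\kappa^2n^{3/2}$ | recovery |
| Regression | One sweep, then ScaledGD (Theorem 2) | $(1+\varepsilon)m_\star$ | recovery |
| Regression | **Any fast refinement (Theorem 1)** | $(1-\varepsilon)m_\star$ | **failure** |
| Completion | ScaledGD [TMP+22] | $C\kappa^3n^{3/2}\log^3n$ | recovery |
| Completion | ScaledGD (Theorem 3a) | $C\kappa^2n^{3/2}\log^3n$ | recovery |
| Completion | **ScaledGD (Theorem 3b)** | $c\kappa^2n^{3/2}$ | **failure** |

*Table 1. Two-stage methods for fixed rank and incoherence, with $\kappa$ a small power of $n$. Earlier bounds are as tabulated in [TMP+22].*

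The difficulty in Theorem 1 is that both stages use the same data. It is not enough to show that the initialization is nearly orthogonal to the weak component. The initialization is a nonlinear function of the entire design, so it might still indicate useful queries, and conditioning on it destroys Gaussianity. We construct a volume-preserving map that inserts the weak component into the data while fixing all three singular subspaces and every answer the method has received.

### 1.4 Additional related works

**Query lower bounds.** Simchowitz, El Alaoui and Recht [SER18] proved lower bounds for adaptive matrix–vector queries by comparing planted and null models, and we follow that strategy. Dudeja and Hsu [DH22] obtained trade-offs between samples, passes and memory for tensor PCA. The closest result is due to Khoury [Kho26], who determined the contraction complexity of symmetric rank-one tensor PCA; in our scaling it is $n^4/m^2$. These models do not give the algorithm exact singular subspaces of the data. Montanari and Venkataramanan [MV21] condition on eigenvectors to analyze approximate message passing, but use outlier eigenvectors. We must also condition on an eigenvector at the edge of the noise spectrum.

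**Spectral thresholds.** The phase transition of unfolding under additive noise is known [BHH23, DF23, LCC25]. The last two papers also show that orthogonal iteration turns partial recovery into consistent recovery, and Theorem 2 adapts this observation to ill-conditioned regression. The limit in Lemma 4 is consistent with the known inflation of edge-eigenvector overlaps by a subcritical spike [BKYY16].

**Local analysis of completion.** Lemma 6 is a variant of the incoherent-norm bounds of Yuan and Zhang [YZ17]. Luo, Ma, Stephan and Zhu [LMSZ26] use such bounds to refine symmetric CP decompositions from nearly linearly many entries. We use the idea to sharpen the dependence on $\kappa$ in the Tucker model.

### 1.5 Notation

We write $M_k(X)$ for the mode-$k$ matricization and $\Gamma_k(X)=M_k(X)M_k(X)^\top$ for its Gram matrix. The tensor $(U,V,W)\cdot X$ results from applying $U,V,W$ to the three modes. The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{2,\infty}$ denote the spectral norm, Frobenius norm, nuclear norm and largest row norm. The spectral norm of a tensor is its largest inner product with a unit rank-one tensor. For an orthogonal projector $\Pi$, let $\Pi^\perp=I-\Pi$.

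Limits are as $n\to\infty$, and $a\ll b$ means $a/b\to0$. "With high probability" means with probability tending to one. The rank $r\ge2$ and the incoherence $\mu$ are fixed, and constants may depend on them.

## 2 Main Results

### 2.1 Models and assumptions

Let $\mathbb X(r,\kappa)$ be the set of tensors of multilinear rank $(r,r,r)$ and condition number at most $\kappa$. Write $X_\star=(U_\star,V_\star,W_\star)\cdot\mathcal S_\star$, where the factors consist of left singular vectors of the matricizations. Let $\Sigma_k$ be the diagonal matrix of nonzero mode-$k$ singular values, and let $\sigma_{\min},\sigma_{\max}$ be their extremes over all modes. The tensor is $\mu$-incoherent if all rows of its three factors have squared norm at most $\mu r/n$.

For $X=(U,V,W)\cdot\mathcal S$, put $\breve U=(W\otimes V)M_1(\mathcal S)^\top$. One ScaledGD step is
$$
U\leftarrow U-\eta M_1(\nabla)\breve U(\breve U^\top\breve U)^{-1},\qquad
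\mathcal S\leftarrow\mathcal S-\eta\,(U^\dagger,V^\dagger,W^\dagger)\cdot\nabla, \tag{1}
$$
with simultaneous, analogous updates of $V$ and $W$. Here $\dagger$ denotes the pseudoinverse, and $\nabla$ is the gradient of the least-squares loss at $X$.

### 2.2 The threshold for tensor regression

Let the $A_i$ have i.i.d. $\mathcal N(0,1/m)$ entries. Write $y=\mathcal A(X_\star)$ and $\mathcal A^*(y)=\sum_iy_iA_i$. The initialization of [TMP+22] is the truncated higher-order SVD (HOSVD)
$$
(\Pi_1,\Pi_2,\Pi_3)\cdot\mathcal A^*(y),
$$
where $\Pi_k$ projects onto the top-$r$ eigenspace $S_k$ of $\Gamma_k(\mathcal A^*(y))$.

**Definition 1 (Refinement method).** A *$T$-query refinement* is given $y$, the subspaces $S_1,S_2,S_3$, and the truncated HOSVD. It then makes $T$ adaptive queries. A query specifies vectors $b,c\in\mathbb R^n$ and a free mode. The answer consists of the $m$ vectors $A_i(\cdot,b,c)$, or their analogues for the other modes. The queries and the output $\widehat X$ may be arbitrary measurable, randomized functions of everything received so far.

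At any iterate of rank $(r,r,r)$, a batch of $3r^2$ queries reveals the restriction of $\mathcal A$ to the tangent space. This suffices for one iteration of any method listed in Section 1.3, or of higher-order orthogonal iteration. These methods do not depend on which orthonormal bases of the $S_k$ they start from. The definition excludes methods that compute a new HOSVD of the full gradient tensor, such as iterative hard thresholding.

**The hard instance.** Let $E=\operatorname{span}(e_1,\dots,e_{r-1})$, and let $u_1,u_2,u_3$ be independent uniform unit vectors in $E^\perp$. Set
$$
X_\star=X_0+\kappa^{-1}Z,\qquad X_0=\sum_{j<r}e_j\otimes e_j\otimes e_j,\qquad Z=u_1\otimes u_2\otimes u_3. \tag{2}
$$
This tensor has condition number $\kappa$ and $\sigma_{\min}=1/\kappa$.

**Theorem 1 (Lower bound for every refinement).** *Fix $\varepsilon\in(0,1)$. Suppose that $m$, $\kappa$ and $T\ge1$ satisfy*
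$$
n^{3/2}\ll m\le(1-\varepsilon)(r-1)\kappa^2n^{3/2},\qquad T\ll n^2/m.
$$
*Let $X_\star$ be drawn from (2). For every $T$-query refinement and every fixed $c<1$, with high probability*
$$
\|\widehat X-X_\star\|_F\ge c\,\sigma_{\min}.
$$

Thus no refinement asymptotically improves on outputting the known tensor $X_0$. If the method commutes with orthogonal changes of coordinates, as ScaledGD does, the conclusion holds for the fixed diagonal tensor with entries $1,\dots,1,1/\kappa$.

The obstruction lies in the two-stage design. Indeed, $y-\mathcal A(X_0)$ is a rank-one regression problem, and [TMP+22, Theorem 2] solves it from $O(n^{3/2})$ samples using a second spectral computation.

For the converse, let $\widehat U,\widehat V,\widehat W$ be orthonormal bases of the $S_k$. Let $\Pi_1'$ project onto the top $r$ left singular vectors of $M_1(\mathcal A^*(y))(\widehat W\otimes\widehat V)$, and define $\Pi_2',\Pi_3'$ likewise. The tensor
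$$
X^{(0)}=(\Pi_1',\Pi_2',\Pi_3')\cdot\mathcal A^*(y) \tag{3}
$$
costs at most $4r^2$ queries.

**Theorem 2 (Matching upper bound).** *Fix $\varepsilon>0$ and $0<\eta<2/5$. Let $X_\star\in\mathbb X(r,\kappa)$ and suppose that*
$$
(1+\varepsilon)\big((r-1)\kappa^2+1\big)n^{3/2}\le m\ll n^2.
$$
*With high probability, ScaledGD started from (3) satisfies $\|X^{(t)}-X_\star\|_F\le(1-0.6\eta)^t\sigma_{\min}$ for all $t\ge0$.*

### 2.3 The exponent for tensor completion

Let $\mathcal P_\Omega$ keep the observed entries and set the others to zero. Algorithm 1 of [TMP+22] initializes each factor with the top $r$ eigenvectors of $\Gamma_k(\mathcal P_\Omega X_\star)$ with its diagonal deleted. The initial core is the contraction of $p^{-1}\mathcal P_\Omega X_\star$ with these factors. The algorithm then iterates (1) with $\nabla=p^{-1}\mathcal P_\Omega(X-X_\star)$. After the initialization and after each step, a *scaled projection* shrinks rows of the factors to enforce
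$$
\sqrt n\,\max_k\|M_k(X)\|_{2,\infty}\le C_B\sqrt{\mu r}\,\sigma_{\max}, \tag{4}
$$
where $C_B$ is a sufficiently large fixed constant.

**Theorem 3 (The optimal exponent is two).** *Let $\kappa\le n^{1/12}$. There are constants $C,c>0$ for which the following hold with high probability.*

*(a) If $X_\star\in\mathbb X(r,\kappa)$ is $\mu$-incoherent, $pn^3\ge C\kappa^2n^{3/2}\log^3n$, and $0<\eta\le2/5$, then $\|X^{(t)}-X_\star\|_F\le(1-0.6\eta)^t\sigma_{\min}$ for all $t\ge0$.*

*(b) For $n$ divisible by $r$, there is a $1$-incoherent $X_\star\in\mathbb X(r,\kappa)$ with the following property. If $n^{3/2}\log n\le pn^3\le c\kappa^2n^{3/2}$, then for all step sizes and projection radii, every well-defined iterate has $\|X^{(t)}-X_\star\|_F\ge\sigma_{\min}$.*

## 3 Analysis

This section derives the theorems from a sequence of lemmas, which are proved in the appendices. In all regression proofs we rescale the design to have $\mathcal N(0,1)$ entries.

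### 3.1 Proof outline for the lower bound (Theorem 1)

By passing to subsequences, we may assume that
$$
\frac{m}{(r-1)\kappa^2n^{3/2}}\to\theta\in[0,1).
$$
The hypotheses imply $\kappa\to\infty$, $m\ll n^2$ and $T\ll\sqrt n$.

**Two models.** Draw $Z$ and $\mathcal A$ independently, and set
$$
a=\mathcal A(X_0),\qquad y=a+z/\kappa,\qquad Y=\mathcal A^*(y)/\|y\|.
$$
Under the true law $\mathbb P_1$, we have $z=\mathcal A(Z)$. Under the null law $\mathbb P_0$, the vector $z\sim\mathcal N(0,I_m)$ is independent of $(Z,\mathcal A)$.

We give the method $a$, $z$ and $S=(S_1,S_2,S_3)$. It can recompute the HOSVD with $r^2$ extra queries, which we include in $T$. Its *view* consists of these inputs, its random seed and its answers. Under $\mathbb P_0$, the view is independent of $Z$.

Let $\mathcal Q$ be the span of $X_0$ and all queried spaces, such as $\mathbb R^n\otimes b\otimes c$. Let $P$ project onto $\mathcal Q$, and put
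$$
s=\|PZ\|_F,\qquad \bar Z=Z-PZ.
$$
Adding a multiple of $\bar Z$ to $Y$ preserves the answers but moves the singular subspaces. We now construct a correction that restores them.

**Encoding the initialization.** For fixed $S$, define $\Phi=(\Phi_1,\Phi_2,\Phi_3)$ and three Sylvester operators by
$$
\Phi_k(Y)=\Pi_k^\perp\Gamma_k(Y)\Pi_k,\qquad
\mathcal L_{k,Y}(\Xi)=\Xi\,\Gamma_k(Y)\Pi_k-\Pi_k^\perp\Gamma_k(Y)\,\Xi.
$$
The operator $\mathcal L_{k,Y}$ acts on matrices with $\Xi=\Pi_k^\perp\Xi\Pi_k$. Set $w(Y)=\prod_k\det\mathcal L_{k,Y}$ if all three operators are positive definite, and $w(Y)=0$ otherwise. Then $S$ is the unique triple of top-$r$ eigenspaces of $Y$ exactly when $\Phi(Y)=0$ and $w(Y)>0$.

**A shear that fixes the view.** Let $B_k$ be the span of $S_k$, $E$, $u_k$ and all query vectors placed in mode $k$. Thus $\dim B_k=O(T)$. Let $Q_k$ project onto $B_k^\perp$, and define
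$$
\mathcal B=B_1\otimes B_2\otimes B_3,
$$
$$
\mathcal F=S_1^\perp\otimes B_2^\perp\otimes B_3^\perp+B_1^\perp\otimes S_2^\perp\otimes B_3^\perp+B_1^\perp\otimes B_2^\perp\otimes S_3^\perp.
$$
Although $\Phi$ is quadratic, it is affine along $\mathcal F$. For a triple $\Xi$ with $\Xi_k=\Pi_k^\perp\Xi_k\Pi_k$, put
$$
H_Y(\Xi)=(\Xi_1,Q_2,Q_3)\cdot Y+(Q_1,\Xi_2,Q_3)\cdot Y+(Q_1,Q_2,\Xi_3)\cdot Y\in\mathcal F, \tag{5}
$$
$$
\mathcal K_Y(\Xi)=\big(M_k(H_Y(\Xi))M_k(Y)^\top\Pi_k\big)_{k=1,2,3}.
$$
For $D\in\mathcal B$ and invertible $\mathcal K_Y$, the correction is
$$
H=H_Y(\Xi),\qquad \Xi=-\mathcal K_Y^{-1}\big(\Phi(Y+D)-\Phi(Y)\big). \tag{6}
$$

**Lemma 1 (Exact shear).** *We have $\bar Z\in\mathcal B$ and $\mathcal F\perp\mathcal Q+\mathcal B$. For fixed $D\in\mathcal B$, both $\mathcal K_Y$ and $H$ are unchanged when $Y$ is translated by an element of $\mathcal F$. Moreover, $\Phi(Y+D+H)=\Phi(Y)$.*

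We choose $D$ so that the coordinate of $Y$ along $Z$ takes the value required by $\mathbb P_1$:
$$
D=\lambda\bar Z,\qquad \lambda=\frac{z_1-\langle Y,Z\rangle}{1-s^2},\qquad z_1=\frac{\langle z,y\rangle}{\|y\|}. \tag{7}
$$
Write $\varphi_v$ for the $\mathcal N(0,vI)$ density in any dimension. Define $L=L_0L_1$ by
$$
L_0=\frac{\varphi_{1-s^2}(z-\mathcal A(PZ))}{\varphi_1(z)},\qquad
L_1=e^{-\langle Y,H\rangle-\|H\|_F^2/2}\,\frac{w(Y+D+H)}{w(Y)}.
$$
Set $L=0$ if $s=1$, and $L_1=0$ if $\mathcal K_Y$ is singular.

**Lemma 2 (Change of measure).** *For every nonnegative function $g$ of $Z$ and the view, $\mathbb E_1[g]\ge\mathbb E_0[gL]$.*

To evaluate $L$, we need a resolvent at the edge of the noise spectrum. Fix a mode, and let $\gamma_1\ge\dots\ge\gamma_n$ and $v_1,\dots,v_n$ be the eigenvalues and eigenvectors of $\Gamma_k(Y)$. Under $\mathbb P_0$, the eigenvalues are almost surely simple. For $i\le r$, set
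$$
R_i=\sum_{j>r}\frac{v_jv_j^\top}{\gamma_i-\gamma_j}.
$$

**Lemma 3 (Edge resolvent).** *In $\mathbb P_0$-probability, $\sqrt n\operatorname{tr}R_r\to1$, $\sqrt n\|R_r\|\to0$, and $\sqrt n\operatorname{tr}R_i\to0$ for $i<r$.*

**Lemma 4 (Limiting likelihood ratio).** *Under $\mathbb P_0$, $L$ converges in distribution to*
$$
\Lambda=\prod_{k=1}^3(1-\theta)\exp\big((\theta-\theta^2/2)g_k^2\big),
$$
*where the $g_k$ are independent standard Gaussians.*

**Proof of Theorem 1.** We use the argument of Le Cam's first lemma. Since $\mathbb Ee^{tg_k^2}=(1-2t)^{-1/2}$ and $1-2\theta+\theta^2=(1-\theta)^2$, we have $\mathbb E\Lambda=1$.

Let $\mathcal I$ be the event $\|\widehat X-X_\star\|_F\ge c/\kappa$, and put $X'=\kappa(\widehat X-X_0)$. Under $\mathbb P_0$, the tensor $X'$ is independent of $Z$. Hence, with $0/0=0$,
$$
\|X'-Z\|_F^2\ge1-\langle X'/\|X'\|_F,Z\rangle^2=1-O_{\mathbb P}(n^{-3}),
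$$
and $\mathbb P_0(\mathcal I)\to1$. Therefore $\mathbf 1_{\mathcal I}L$ converges in distribution to $\Lambda$. Lemma 2 and Fatou's lemma give
$$
\liminf\mathbb P_1(\mathcal I)\ge\liminf\mathbb E_0[\mathbf 1_{\mathcal I}L]\ge\mathbb E\Lambda=1.\qquad\square
$$

### 3.2 Proof outline for the upper bound (Theorem 2)

**Lemma 5 (One sweep suffices).** *Under the assumptions of Theorem 2, $\|X^{(0)}-X_\star\|_F=O_{\mathbb P}(n^{-1/4})\sigma_{\min}$.*

Theorem 2 follows from this lemma and the local theory of [TMP+22], recalled as (S1) and (S2) in Appendix A.

### 3.3 Proof outline for tensor completion (Theorem 3)

Let $\mathcal E=p^{-1}\mathcal P_\Omega-I$, and let $J$ be the all-ones tensor. The scaled distance $\operatorname{dist}$ is defined in Appendix A.

**Lemma 6 (Concentration with one bounded mode).** *If $pn^2\ge\log n$, then with high probability*
$$
|\langle\mathcal E(J),x_1\otimes x_2\otimes x_3\rangle|\le C\,\frac{n\log^{3/2}n}{\sqrt p}\,\|x_1\|_2\|x_2\|_2\|x_3\|_\infty
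$$
*for all $x_1,x_2,x_3$, and likewise for every permutation of the modes.*

**Lemma 7 (Local refinement).** *Suppose that $X_\star\in\mathbb X(r,\kappa)$ is $\mu$-incoherent, $0<\eta\le2/5$, and $pn^3\ge C\kappa^8n\log^3n$. With high probability, at every point satisfying (4) and $\operatorname{dist}\le\epsilon_0\sigma_{\min}$, a projected ScaledGD step preserves (4) and contracts $\operatorname{dist}$ by the factor $1-0.6\eta$.*

For $\kappa\le n^{1/12}$ we have $\kappa^8n\le\kappa^2n^{3/2}$. The sample size in Theorem 3(a) therefore satisfies the hypotheses of Lemma 7 and of the initialization guarantee (S3). Induction and (S1) prove part (a).

For part (b), partition the indices into sets $I_1,\dots,I_r$ of size $n/r$. Let $b_j$ be the normalized indicator of $I_j$, and take
$$
X_\star=\sum_{j<r}b_j^{\otimes3}+\kappa^{-1}b_r^{\otimes3}. \tag{8}
$$

**Lemma 8 (The weak block is missed).** *For the tensor (8) and the sample sizes in Theorem 3(b), with high probability all three initial factors vanish on the rows in $I_r$.*

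Suppose the factors vanish on $I_r$. For $i\in I_r$, the residual at $(i,j,l)$ can be nonzero only if $j,l\in I_r$, and the corresponding row of $\breve U$ is zero. Thus (1) keeps row $i$ of $U$ equal to zero, and so does row rescaling. The same holds for $V$ and $W$. Every iterate consequently vanishes on $I_r^3$, where $X_\star$ has Frobenius norm $\sigma_{\min}$. This proves part (b).

## 4 Discussions

For fast refinements of the HOSVD, the leading factor $\kappa^2$ in the regression guarantee of [TMP+22] is optimal. In their completion guarantee, the exponent of $\kappa$ can be lowered by exactly one in the range we treat. Several questions remain open.

- *The exact query count.* The sample threshold is sharp, but we do not claim that $n^2/m$ queries suffice below it. The result of [Kho26] suggests that the true order is $n^4/m^2$.
- *Repeated spectral steps.* A second spectral computation solves (2). Does a tensor with $r$ widely separated scales require $r$ of them?
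- *Other refinements for completion.* Theorem 3(b) relies on the updates preserving zero rows. We have no analogue of Theorem 1 for completion. The logarithmic gap and the range $\kappa>n^{1/12}$ are also unresolved here.

## Appendix A. Preliminaries

### A.1 Gaussian estimates

Let $G$ be a standard Gaussian tensor, and put $N=\Gamma_k(G)-n^2I$.

**(G1)** Over unit tensors $X$ of multilinear rank at most $(q,q,q)$,
$$
\mathbb E\sup\langle G,X\rangle\lesssim\sqrt{nq+q^3},\qquad \mathbb E\sup\|\mathcal A(X)\|\lesssim\sqrt m+\sqrt{nq+q^3}.
$$
This follows from the covering bound of [RSS17] and the inequalities of Dudley and Chevet [Ver18]. In particular, $\mathbb E\|G\|\lesssim\sqrt n$.

**(G2)** The empirical spectral distribution of $n^{-3/2}N$ converges to the semicircle law on $[-2,2]$ [BY88]. By the standard bounds on extreme Gaussian singular values [Ver18], $n^{-3/2}\|N\|$ tends to $2$ and is bounded in $L^2$.

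**(G3)** For a fixed rank-$r$ projector $\Pi$ and fixed $\vartheta>1$, the $r$-th eigenvalue of $n^{-3/2}N+\vartheta\Pi$ tends to $\vartheta+1/\vartheta$ [BN11].

These statements also hold for a standard Gaussian on a hyperplane through the origin. Removing one Gaussian coordinate changes $G$ by $O(1)$ in Frobenius norm and $N$ by $O(n)$ in spectral norm, both in $L^2$.

### A.2 Results from [TMP+22]

The scaled distance $\operatorname{dist}$ is the infimum of
$$
\Big(\|(U-U_\star)\Sigma_1\|_F^2+\|(V-V_\star)\Sigma_2\|_F^2+\|(W-W_\star)\Sigma_3\|_F^2+\|\mathcal S-\mathcal S_\star\|_F^2\Big)^{1/2} \tag{9}
$$
over invertible reparameterizations of the factors. It is attained when it is below $\sigma_{\min}$, and the minimizing factors are called *aligned*. The step (1) commutes with reparameterization. Below, $\epsilon_0>0$ is a small constant, and lemma numbers refer to [TMP+22].

**(S1)** (Lemmas 8 and 10.) We have $\operatorname{dist}\le(\sqrt2+1)^{3/2}\|X-X_\star\|_F$. If $\operatorname{dist}\le0.2\sigma_{\min}$, then $\|X-X_\star\|_F\le3\operatorname{dist}$.

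**(S2)** (Lemma 4.) For Gaussian regression with $m\gg n$ and $0<\eta<2/5$, with high probability (1) contracts $\operatorname{dist}$ by $1-0.6\eta$ at every point with $\operatorname{dist}\le\epsilon_0\sigma_{\min}$.

**(S3)** (Lemmas 1 and 2.) Suppose that $X_\star$ is $\mu$-incoherent. At distance at most $\epsilon_0\sigma_{\min}$, the scaled projection enforces (4) and does not increase $\operatorname{dist}$. The completion initialization lies within this distance with high probability if $n\ge C\kappa^2$ and
$$
pn^3\ge C(\kappa^2n^{3/2}\log^3n+\kappa^4n\log^5n).
$$

**(S4)** (Appendix B.) From aligned factors with $\operatorname{dist}\le\epsilon_0\sigma_{\min}$, a step with $\nabla=X-X_\star$ and $0<\eta\le2/5$ contracts the expression (9) by $1-0.7\eta$.

**(S5)** (Lemmas 10 and 11.) For such aligned factors, the matrices
$$
U,\qquad (U^\top U)^{-1},\qquad \Sigma_1^{-1}M_1(\mathcal S),\qquad \Sigma_1(\breve U^\top\breve U)^{-1}M_1(\mathcal S)
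$$
have norm $O(1)$. Under (4), also $\|U\Sigma_1\|_{2,\infty}\lesssim\sigma_{\max}/\sqrt n$. The other modes are analogous.

**(S6)** (Lemma 12.) If $X_\star$ is $\mu$-incoherent and $pn^2\ge C\log n$, then with high probability
$$
|\langle\mathcal E(X_1),X_2\rangle|\lesssim\sqrt{\frac{\log n}{pn^2}}\,\|X_1\|_F\|X_2\|_F
$$
for all $X_1,X_2$ of the form $(U',V_\star,W_\star)\cdot\mathcal S'$, and likewise in the other modes.

### A.3 Integration over level sets

For a smooth map $\Psi$ on an affine space, $\delta(\Psi)$ denotes surface measure on $\{\Psi=0,\ d\Psi\text{ onto}\}$ divided by the normal Jacobian $\det(d\Psi\,d\Psi^\top)^{1/2}$.

The coarea formula gives the following form of Fubini's theorem. Cut the space into translates of a subspace $\mathcal V$. Integrate a nonnegative function against $\delta(\Psi)$ within each translate, and then integrate over the translates. The result is at most the full integral, with equality if the function vanishes wherever $d\Psi|_{\mathcal V}$ is not onto.

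## Appendix B. Proof for Tensor Regression

### B.1 Proof of Lemma 1

A queried tensor has two factors in the spaces $B_k$, whereas each summand of $\mathcal F$ has two factors in the spaces $B_k^\perp$. These two pairs of modes intersect. Together with $X_0\in\mathcal B$, this gives $\mathcal F\perp\mathcal Q+\mathcal B$.

The orthogonal projector onto $\mathcal B$ maps $\mathcal Q$ into itself, so it commutes with $P$. Since $Z\in\mathcal B$, it follows that $\bar Z\in\mathcal B$.

For $F\in\mathcal F$, $D\in\mathcal B$ and each $k$,
$$
\Pi_kM_k(F)=0,\qquad M_k(F)M_k(D)^\top=0. \tag{10}
$$
The first identity holds because $B_k^\perp\subseteq S_k^\perp$. The second contracts two modes, and in each summand of $\mathcal F$ at least one of them lies in a space $B_l^\perp$. Expanding the Gram matrix and using (10),
$$
\Phi_k(Y+D+F)=\Phi_k(Y+D)+M_k(F)M_k(Y)^\top\Pi_k. \tag{11}
$$
Hence $\Phi(Y+D)-\Phi(Y)$ is constant along $\mathcal F$. The maps $H_Y$ and $\mathcal K_Y$ depend on $Y$ only through the matrices $\Pi_kM_k(Y)$, so they are also constant along $\mathcal F$. Finally, (6) and (11) give $\Phi(Y+D+H)=\Phi(Y)$. $\square$

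### B.2 Proof of Lemma 2

**Step 1: conditioning.** Since $Z\perp X_0$, the triple $(Z,a,z)$ has the same law in both models. Condition on it and on the random seed.

Rotate $\mathbb R^m$ so that its first basis vector is $y/\|y\|$. Let $Y_1=Y,Y_2,\dots,Y_m$ be the rotated measurement tensors, and let $a_j,z_j$ be the rotated coordinates of $a,z$. Under $\mathbb P_0$, the $Y_j$ are independent, with densities $f_j\propto e^{-\|Y_j\|_F^2/2}$ on the hyperplanes $\langle Y_j,X_0\rangle=a_j$. Under $\mathbb P_1$, each $f_j$ is multiplied by $\delta(\langle Y_j,Z\rangle-z_j)/\varphi_1(z_j)$.

**Step 2: fixing the subspaces.** By first-order eigenspace perturbation, the derivative of $Y\mapsto S_k$ is $\mathcal L_{k,Y}^{-1}\circ d\Phi_k$. Thus, on any affine subspace, the normal Jacobian of $Y\mapsto S$ is that of $\Phi$ divided by $w$. The coarea formula, used as in the Kac–Rice method, gives
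$$
\mathbb E_0[gL]=\int dS\int gL\,w(Y)\,\delta(\Phi(Y))\prod_jf_j(Y_j),
$$
$$
\mathbb E_1[g]\ge\int dS\int g\,w(Y)\,\delta(\Phi(Y))\prod_j\frac{f_j(Y_j)\,\delta(\langle Y_j,Z\rangle-z_j)}{\varphi_1(z_j)}.
$$
Here $dS$ is Riemannian volume on the product of three Grassmannians.

If $L\ne0$, then $\mathcal K_Y$ is invertible, so $d\Phi|_{\mathcal F}$ is onto. This explains the equality in the first line, and it makes every later use of Fubini's theorem exact on the null side. On the planted side, those uses can only decrease the integral.

**Step 3: fixing the answers.** For fixed $S$, each query is determined by the preceding answers. Apply Fubini's theorem one query at a time. Both expressions become integrals over the answers against the same reference measure. Given the answers, $g$, $P$ and $\mathcal F$ are fixed, and each $Y_j$ ranges over $PY_j+\mathcal Q^\perp$. It suffices to compare these inner integrals when $s<1$.

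For $j\ge2$, integrating the linear constraint on the planted side produces the factor
$$
\varphi_{1-s^2}(z_j-\langle Y_j,PZ\rangle)/\varphi_1(z_j).
$$

For $j=1$, write $h(t)=\varphi_{1-s^2}(t-\langle Y,PZ\rangle)$. Let $\nu_t$ be the measure $\delta(\Phi(Y))\,\delta(\langle Y,Z\rangle-t)$ on $PY+\mathcal Q^\perp$. On its support, the tensor $D$ in (7) is constant.

By Lemma 1, wherever $\mathcal K_Y$ is invertible, the map $Y\mapsto Y+D+H$ translates the coset $Y+\mathcal F$ onto $Y+D+\mathcal F$ and preserves $\Phi$. It acts on the set of cosets by a fixed translation. It is therefore injective and carries $\nu_t$ to the restriction of $\nu_{z_1}$ to its image.

The shift $D$ changes only the coordinate along $\bar Z$, and $H\perp D$. Hence
$$
\frac{f_1(Y+D+H)}{f_1(Y)}=\frac{h(z_1)}{h(t)}\,e^{-\langle Y,H\rangle-\|H\|_F^2/2}.
$$
It follows that, for every $t$,
$$
h(t)\int wf_1\,d\nu_{z_1}\ge h(z_1)\int L_1\,wf_1\,d\nu_t.
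$$
Integrate in $t$, use $\int h=1$, and divide by $\varphi_1(z_1)$. The factor $h(z_1)/\varphi_1(z_1)$ and the factors for $j\ge2$ multiply to $L_0$. This proves the lemma. $\square$

### B.3 Proof of Lemma 3

In Sections B.3 and B.4, the symbols $O$ and $o$ are understood in $\mathbb P_0$-probability. We omit the mode index when one mode is fixed, and write $M=M_k(Y)$.

Given $(a,z)$, we have $Y=\beta X_0+G$, where $G$ is standard Gaussian on $X_0^\perp$ and $\beta=a_1/(r-1)$. Since $\beta^2=(1+o(1))m/(r-1)$, we may condition on values with $n^{3/2}\ll\beta^2\ll n^2$.

Let $P_E$ project onto $E$. The cross terms in the Gram matrix have norm $O(\beta\|G\|)=o(n^{3/2})$, so
$$
\Gamma(Y)=n^2I+\beta^2P_E+N+o(n^{3/2}). \tag{12}
$$
In particular, every $\gamma_j$ equals $(1+o(1))n^2$. The Davis–Kahan theorem gives
$$
\Big\|\sum_{i<r}v_iv_i^\top-P_E\Big\|=O(n^{3/2}/\beta^2)=o(1). \tag{13}
$$
For $i<r<j$ we have $\gamma_i-\gamma_j\gtrsim\beta^2$. Thus $\operatorname{tr}R_i=O(n/\beta^2)=o(n^{-1/2})$ for $i<r$. It remains to study $\tau=\sqrt n\operatorname{tr}R_r$.

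**Lower bound.** By (12) and interlacing, $\gamma_r\le n^2+(2+o(1))n^{3/2}$, and the rescaled spectrum has the semicircle limit $\mu_{\rm sc}$. For fixed $\zeta>0$,
$$
\tau\ge\tau_\zeta:=\sqrt n\sum_{j>r}\frac1{\gamma_r-\gamma_j+\zeta n^{3/2}}\ge\int\frac{\mu_{\rm sc}(d\xi)}{2+\zeta-\xi}-o(1). \tag{14}
$$
The integral tends to $1$ as $\zeta\downarrow0$.

**Upper bound.** The function $\psi(Y)=\gamma_1+\dots+\gamma_r$ is the maximum of $\|\Pi'M\|_F^2$ over rank-$r$ projectors $\Pi'$, so it is convex. Its pointwise Laplacian along $X_0^\perp$ is therefore at most its distributional Laplacian. Gaussian integration by parts yields
$$
\mathbb E[\operatorname{Lap}\psi]\le\mathbb E\langle G,\nabla\psi\rangle. \tag{15}
$$
Let $M_0=M_k(X_0)/\|X_0\|_F$. Second-order eigenvalue perturbation gives
$$
\tfrac12\operatorname{Lap}\psi=rn^2-\|\Pi M_0\|_F^2+\sum_{i\le r<j}\frac{\gamma_i+\gamma_j-\big(v_i^\top(MM_0^\top+M_0M^\top)v_j\big)^2}{\gamma_i-\gamma_j}.
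$$
The subtracted terms remove the direction $X_0$. Each numerator is a sum of squares over the remaining directions, so it is nonnegative. Since $\|MM_0^\top\|=O(\beta+\sqrt n)=o(n)$, the numerators are uniformly $(2+o(1))n^2$.

On the right side of (15),
$$
\tfrac12\langle G,\nabla\psi\rangle=rn^2+\operatorname{tr}(\Pi N)+\beta\langle M_k(G),\Pi M_k(X_0)\rangle.
$$
The last term has expected absolute value $O(\beta\sqrt n)=o(n^{3/2})$. By (13) and $\operatorname{tr}(P_EN)=O(n)$, we have $\operatorname{tr}(\Pi N)\le(2+o(1))n^{3/2}$. The $L^2$ bound in (G2) gives the same estimate in expectation.

Consequently $\mathbb E[\tau\mathbf 1_{\mathcal G}]\le1+o(1)$ for events $\mathcal G$ of probability tending to one. Together with (14), this forces $\tau\to1$ in probability. Finally,
$$
\sqrt n\|R_r\|\le\tau-\tau_\zeta+\frac1{\zeta n}.
$$
Let $n\to\infty$ and then $\zeta\downarrow0$. $\square$

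### B.4 Proof of Lemma 4

Under $\mathbb P_0$, the tensor $Z$ is independent of $(\mathcal A,z,P)$. Conditionally on these, each of $Z$, $PZ$ and $\bar Z$ has second-moment operator at most $(n-r+1)^{-3}I$. Write $\bar M=M_k(\bar Z)$. For matrices $K_1,K_2$ that do not depend on $Z$, it follows that
$$
\|K_1\bar MK_2\|_F=O(n^{-3/2}\|K_1\|_F\|K_2\|_F),\qquad \langle K_1,\bar M\rangle=O(n^{-3/2}\|K_1\|_F). \tag{16}
$$
We have $\operatorname{tr}P\le nT+1$, $\langle Y,Z\rangle=O(1)$, and $z_1=(1+o(1))\kappa^{-1}\sqrt{m/(r-1)}+O(1)$. Therefore
$$
s^2=O(T/n^2),\qquad\lambda^2=(\theta+o(1))n^{3/2}. \tag{17}
$$
In mode $k$, let $\chi_k=\sqrt n\langle u_k,v_r\rangle$. By (13), the $\chi_k$ converge jointly to independent standard Gaussians. Since $u_k\perp E$, we also have
$$
\sqrt n\langle u_k,v_i\rangle=o(1)\quad(i<r). \tag{18}
$$

**Step 1: the factor $L_0$.** Direct calculation gives
$$
\log L_0=-\frac m2\log(1-s^2)-\frac{s^2\|z\|^2-2\langle P\mathcal A^*(z),Z\rangle+\|\mathcal A(PZ)\|^2}{2(1-s^2)}.
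$$
Every element of $\mathcal Q$ is a sum of at most $T+r$ rank-one tensors, and $T^3\lesssim nT\lesssim m$. By (G1),
$$
\|P\mathcal A^*(z)\|_F^2=O(mnT),\qquad \|\mathcal A(PZ)\|^2=O(ms^2).
$$
Hence $\langle P\mathcal A^*(z),Z\rangle^2=O(mT/n^2)$. Since $mT\ll n^2$, (17) gives $L_0\to1$.

**Step 2: the effect of $D$.** Write
$$
\Gamma(Y+D)-\Gamma(Y)=\Delta_{\rm lin}+\Delta_{\rm quad},\qquad
\Delta_{\rm lin}=\lambda(M\bar M^\top+\bar MM^\top),\qquad\Delta_{\rm quad}=\lambda^2\bar M\bar M^\top.
$$
Put $R=R_r$. Using $\|M\|=O(n)$, (16) and Lemma 3,
$$
\|\Delta_{\rm lin}\Pi\|_F=O(n^{3/4}),\qquad\|\Pi\Delta_{\rm lin}\Pi\|_F=O(n^{1/4}),\qquad\|R^{1/2}\Delta_{\rm lin}R^{1/2}\|_F=O(n^{-1/4}). \tag{19}
$$
For the quadratic term take $k=1$, and set $u=u_1$ and $q=M_1(PZ)(u_3\otimes u_2)$. Then
$$
\bar M\bar M^\top=uu^\top-uq^\top-qu^\top+M_1(PZ)M_1(PZ)^\top.
$$
Here $\|q\|\le s$ and $\|\Pi u\|=O(n^{-1/2})$. Also $\mathbb E\|P(v_i\otimes u_2\otimes u_3)\|_F^2\lesssim T/n$, so
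$$
\langle v_i,q\rangle=\langle PZ,P(v_i\otimes u_2\otimes u_3)\rangle=O(s\sqrt{T/n}).
$$
With (17), these bounds give
$$
\|(\Delta_{\rm quad}-\lambda^2uu^\top)\Pi\|_F=O(T)=o(\sqrt n). \tag{20}
$$
The residual $\rho_k=\Phi_k(Y+D)-\Phi_k(Y)$ thus satisfies, in Frobenius norm,
$$
\rho_k=\lambda^2\Pi^\perp uu^\top\Pi+\Pi^\perp\Delta_{\rm lin}\Pi+o(\sqrt n),\qquad n^{-2}\|\rho_k\|_F^2=\theta^2\chi_k^2+o(1). \tag{21}
$$

**Step 3: the size of the correction.** Define $\Gamma_1'=M_1(Y)(Q_3\otimes Q_2)M_1(Y)^\top$, and similarly $\Gamma_2',\Gamma_3'$. Since $X_0\in\mathcal B$, we may replace $Y$ by $G$ in this definition.

Removing one direction from mode 2 or 3 changes the mode-1 Gram matrix of $G$ by at most $\|G\|^2=O(n)$. Only $O(T)=o(\sqrt n)$ directions are removed. By (12),
$$
\Gamma'=n^2I+O(n^{3/2}),\qquad\Gamma(Y)=\Gamma'+\beta^2P_E+o(n^{3/2}). \tag{22}
$$
Call the three terms of (5) $H^{(1)},H^{(2)},H^{(3)}$. Then $M_1(H^{(1)})M_1(Y)^\top=\Xi_1\Gamma_1'$. Using the mode-2 eigenvectors $v_i$,
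$$
M_1(H^{(2)})M_1(Y)^\top=\sum_{i\le r}Q_1\,G(\cdot,v_i,\cdot)\,Q_3\,G(\cdot,\Xi_2v_i,\cdot)^\top,
$$
which has spectral norm $O(n\|\Xi_2\|_F)$. By symmetry, uniformly in $\Xi$ and in spectral norm,
$$
M_k(H_Y(\Xi))M_k(Y)^\top=\Xi_k\Gamma_k'+O(n\|\Xi\|_F). \tag{23}
$$
The same calculation, with $Q_2\Xi_2$ in place of $\Xi_2$, bounds $\langle H^{(1)},H^{(2)}\rangle$ by $O(n\|\Xi\|_F^2)$. Since $\|H^{(k)}\|_F^2=\operatorname{tr}(\Xi_k\Gamma_k'\Xi_k^\top)$, we obtain $\|H_Y(\Xi)\|_F^2=(1+o(1))n^2\|\Xi\|_F^2$.

By (22) and (23), $\mathcal K_Y=n^2(I+O(n^{-1/2}))$, so it is invertible with high probability. The solution of (6) satisfies
$$
\|\Xi\|_F=O(n^{-1}),\qquad \Xi_k=-\rho_k(\Pi\Gamma'\Pi)^\dagger+O(n^{-2}). \tag{24}
$$
Together with (21), this yields
$$
\|H\|_F^2=\theta^2\sum_k\chi_k^2+o(1). \tag{25}
$$

**Step 4: the inner product $\langle Y,H\rangle$.** Let $C_k=\Pi^\perp\Gamma'\Pi(\Pi\Gamma'\Pi)^\dagger$. This matrix has rank at most $r$ and norm $O(n^{-1/2})$. By (22) and (24),
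$$
\langle Y,H\rangle=\sum_k\langle\Xi_k,\Pi^\perp\Gamma'\Pi\rangle=-\sum_k\langle\rho_k,C_k\rangle+o(1).
$$
We treat the three terms of $\rho_k$ in (21). The remainder contributes $o(\sqrt n)\cdot O(n^{-1/2})=o(1)$.

For the linear term, define $\Gamma''$ like $\Gamma'$, but omit the vectors $u_l$ from the spaces $B_l$. Then $\Gamma''$ does not depend on $Z$, and $\|\Gamma''-\Gamma'\|=O(n)$. Thus $C''=n^{-2}\Pi^\perp\Gamma''\Pi$ satisfies $\|C_k-C''\|_F=O(n^{-1})$. By (16) and (19),
$$
\langle\Delta_{\rm lin},C_k\rangle=\lambda\big\langle\bar M,(C''+C''^\top)M\big\rangle+O(n^{-1/4})=O(n^{-1/4}).
$$

For the main term, note that $C_k$ does not depend on $u=u_k$. Since $u$ is uniform in $E^\perp$,
$$
\lambda^2u^\top C_ku=O\big(\sqrt n\,\|C_kP_E^\perp\|\big).
$$
The identity $\Pi^\perp\Gamma(Y)\Pi=0$ and (22) give $\Pi^\perp\Gamma'\Pi=-\beta^2\Pi^\perp P_E\Pi+o(n^{3/2})$. By (13),
$$
\beta^2\|\Pi^\perp P_E\Pi P_E^\perp\|=\beta^2\|\Pi^\perp P_E\Pi^\perp P_E^\perp\|\le\beta^2\|\Pi^\perp P_E\|^2=O(n^3/\beta^2)=o(n^{3/2}).
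$$
Since $C_k=n^{-2}\Pi^\perp\Gamma'\Pi+O(n^{-1})$, we get $\|C_kP_E^\perp\|=o(n^{-1/2})$. Altogether,
$$
\langle Y,H\rangle=o(1). \tag{26}
$$

**Step 5: the determinants.** By (10), the total change of the Gram matrix is $\Delta=\Delta_{\rm lin}+\Delta_{\rm quad}+\Delta_H$, where
$$
\Delta_H=M_k(H)M^\top+MM_k(H)^\top+M_k(H)M_k(H)^\top.
$$
Identify a matrix $\Xi$ with its columns $\Xi v_1,\dots,\Xi v_r\in S_k^\perp$. Then $\mathcal L_{k,Y}^{-1}=\operatorname{diag}(R_1,\dots,R_r)$. The operator
$$
\mathcal T=\mathcal L_{k,Y}^{-1/2}\,\mathcal L_{k,Y+D+H}\,\mathcal L_{k,Y}^{-1/2}
$$
has blocks
$$
\mathcal T_{ij}=\mathbf 1_{i=j}\big(I-R_i^{1/2}\Delta R_i^{1/2}\big)+(v_i^\top\Delta v_j)\,R_i^{1/2}R_j^{1/2}.
$$
Since $\Pi\Delta_H\Pi=0$, equations (18)–(20) give
$$
v_i^\top\Delta v_j=\theta\chi_k^2\sqrt n\,\mathbf 1_{i=j=r}+o(\sqrt n).
$$
Moreover, $\|R_i^{1/2}R_j^{1/2}\|_*\le\operatorname{tr}R=O(n^{-1/2})$.

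We next estimate $R_i^{1/2}\Delta R_i^{1/2}$ in nuclear norm, using $R_i\preceq R$.

- The matrix $\Delta_{\rm lin}$ has rank $O(T)$, because $\bar Z\in\mathcal B$. By (19), its contribution is $O(\sqrt T\,n^{-1/4})=o(1)$.
- By (22)–(25), $\Pi^\perp\Delta_H\Pi^\perp$ is the sum of a matrix of rank at most $2r$ and norm $O(\sqrt n)$, and a matrix of norm $O(1)$. Its contribution is $O(\sqrt n\|R\|+\operatorname{tr}R)=o(1)$.
- We have $\|\lambda R^{1/2}M_k(PZ)\|_F=o(1)$ and $\|\lambda R^{1/2}u\|=O(1)$. Hence $\Delta_{\rm quad}$ contributes $h_ih_i^\top+o(1)$, where $h_i=\lambda R_i^{1/2}u$.

The quadratic form $u^\top R_iu$ has conditional mean $\operatorname{tr}(P_E^\perp R_i)/(n-r+1)$ and variance $O(\|R_i\|\operatorname{tr}R_i/n^2)$. By Lemma 3 and (17), $\|h_r\|^2\to\theta$, while $\|h_i\|\to0$ for $i<r$.

Thus, up to $o(1)$ in nuclear norm, $\mathcal T$ is the identity except in its last diagonal block, which equals
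$$
I+\theta\chi_k^2\sqrt n\,R-h_rh_r^\top.
$$
Its smallest eigenvalue is at least $1-\theta-o(1)$, so $\mathcal T$ is positive definite with high probability. Since $\sqrt nR$ has trace $1+o(1)$ and norm $o(1)$,
$$
\det\mathcal T=(1+o(1))(1-\theta)e^{\theta\chi_k^2}.
$$
Multiply over the three modes, and combine with Step 1, (25) and (26). $\square$

### B.5 Proof of Lemma 5

Given $y$, we have $Y=\mathcal A^*(y)/\|y\|=X'+G$. Here $X'=\|y\|X_\star/\|X_\star\|_F^2$, and $G$ is standard Gaussian on $X_\star^\perp$. Also,
$$
\|y\|^2=(1+O_{\mathbb P}(m^{-1/2}))\,m\|X_\star\|_F^2,\qquad\|X_\star\|_F^2\le((r-1)\kappa^2+1)\sigma_{\min}^2.
$$
With high probability, therefore, all nonzero squared singular values of $X'$ exceed $\vartheta n^{3/2}$, where $\vartheta=1+\varepsilon/2$.

The cross terms in $\Gamma_1(Y)$ have norm $O_{\mathbb P}(\sqrt{mn})=o_{\mathbb P}(n^{3/2})$. Hence
$$
\bar\Gamma:=n^{-3/2}(\Gamma_1(Y)-n^2I)\succeq n^{-3/2}N+\vartheta U_\star U_\star^\top-o_{\mathbb P}(1)I.
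$$
By (G3), the top $r$ eigenvalues of $\bar\Gamma$ are at least $\vartheta+1/\vartheta-o_{\mathbb P}(1)$. Split $\mathbb R^n$ into the range of $U_\star$ and its complement. By (G2), the complementary diagonal block and the off-diagonal block of $\bar\Gamma$ both have norm at most $2+o_{\mathbb P}(1)$.

Apply the Davis–Kahan $\tan\Theta$ theorem with that complement as the trial space. It bounds the tangent of the largest angle between $\widehat U$ and $U_\star$ by $2/(\vartheta+1/\vartheta-2)+o_{\mathbb P}(1)$. Thus all singular values of $U_\star^\top\widehat U$ exceed some $c_\varepsilon>0$ with high probability, and likewise in the other modes.

The matrix $M_1(G)(\widehat W\otimes\widehat V)$ has norm at most $r\|G\|$. By the optimality of the truncated SVD,
$$
c_\varepsilon^2\|(I-\Pi_1')M_1(X')\|\le\|(I-\Pi_1')M_1(X')(\widehat W\otimes\widehat V)\|\le2r\|G\|.
$$
Summing over the modes gives $\|(\Pi_1',\Pi_2',\Pi_3')\cdot Y-X'\|_F=O_{\mathbb P}(\sqrt n)$. In the present normalization, $X^{(0)}=(\|y\|/m)(\Pi_1',\Pi_2',\Pi_3')\cdot Y$. Therefore
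$$
\|X^{(0)}-X_\star\|_F=O_{\mathbb P}(\sqrt{n/m})\|X_\star\|_F=O_{\mathbb P}(n^{-1/4})\sigma_{\min}.\qquad\square
$$

## Appendix C. Proof for Tensor Completion

### C.1 Proof of Lemma 6

Put $d=pn^2$. For index sets $K_1,K_2,K_3$, let $e$ count the observed entries in their product, and let $q=|K_1||K_2|$. Bernstein's inequality and a union bound over the $8^n$ triples give
$$
|e-\mathbb Ee|\lesssim\sqrt{dq}+n.
$$
If $q\ge n^2/d$, the right side is $O(\sqrt{dq})$.

Now consider the matrix that counts the observations in each mode-3 fiber. By matrix Bernstein, it is within $O(\sqrt{d\log n})$ of its mean in spectral norm. Enlarging $K_3$ to all indices therefore gives $e\le pnq+O(\sqrt{dq\log n})$. If $q<n^2/d$, then $\mathbb Ee\le pnq\le\sqrt{dq}$. In both cases, simultaneously for all triples,
$$
|e-\mathbb Ee|\lesssim\sqrt{d|K_1||K_2|\log n}.
$$
Split each $x_k$ into positive and negative parts, and write each part $x$ as $\int_0^\infty\mathbf 1_{\{x>t\}}dt$. For its decreasing rearrangement $x_{(i)}$,
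$$
\int_0^\infty|\{x>t\}|^{1/2}dt=\sum_ix_{(i)}(\sqrt i-\sqrt{i-1})\lesssim\|x\|_2\sqrt{\log n}.
$$
Use this in the first two modes. The third integral has length at most $\|x_3\|_\infty$. Dividing by $p$ proves the lemma. $\square$

### C.2 Proof of Lemma 7

Normalize $\sigma_{\min}=1$ and align the factors. Write $\Delta_U=U-U_\star$, and similarly for the other factors. Let $\omega=\kappa/\sqrt n$. By (S5) and incoherence, all entries of the three factors, their true counterparts, and $\Delta_U\Sigma_1$ are $O(\omega)$.

The update before projection is the update in (S4), minus $\eta$ times a perturbation. By (S3) and (S4), it suffices to bound this perturbation by $0.1\operatorname{dist}$ in the norm underlying (9).

By duality, the norm of each of its four blocks equals $\langle\mathcal E(X-X_\star),\Theta\rangle$ for a test tensor which, up to a permutation of modes, has the form
$$
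\Theta=(\widetilde U,V,W)\cdot\mathcal C,\qquad\|\widetilde U\|_F+\|\mathcal C\|_F=O(1).
$$
For the $U$ block, $\widetilde U$ has unit norm and $\mathcal C=(\Sigma_1(\breve U^\top\breve U)^{-1},I,I)\cdot\mathcal S$. For the core block, $\widetilde U=U$, and $\mathcal C$ is a unit tensor multiplied by the inverse Gram matrices of the factors. In both cases (S5) bounds $\mathcal C$.

Following [TMP+22], decompose $X-X_\star=E_1+E_2$ and $\Theta=\Theta_1+\Theta_2$, where
$$
\begin{aligned}
E_1&=(U,V_\star,W_\star)\cdot\Delta_{\mathcal S}+(\Delta_U,V_\star,W_\star)\cdot\mathcal S_\star,\\
E_2&=(U,\Delta_V,W)\cdot\mathcal S+(U,V_\star,\Delta_W)\cdot\mathcal S,\\
\Theta_1&=(\widetilde U,V_\star,W_\star)\cdot\mathcal C,\\
\Theta_2&=(\widetilde U,\Delta_V,W)\cdot\mathcal C+(\widetilde U,V_\star,\Delta_W)\cdot\mathcal C.
\end{aligned}
$$
By (S6), $|\langle\mathcal E(E_1),\Theta_1\rangle|\lesssim\sqrt{\log n/(pn^2)}\,\operatorname{dist}$.

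It remains to bound $\langle\mathcal E(E_2),\Theta\rangle$ and $\langle\mathcal E(E_1),\Theta_2\rangle$. In $E_1$ and $E_2$, replace $\Delta_U,\Delta_V,\Delta_W$ by $\Delta_U\Sigma_1,\Delta_V\Sigma_2,\Delta_W\Sigma_3$, and absorb the inverse into the core. By (S5), all cores then have norm $O(1)$. Expanding the cores leaves $O(1)$ terms with bounded coefficients, each of the form
$$
\langle\mathcal E(J),x_1\otimes x_2\otimes x_3\rangle,
$$
where $x_k$ is the entrywise product of two factor columns.

In the first mode, one column comes from $\widetilde U$ and the other has entries $O(\omega)$, so $\|x_1\|_2\lesssim\omega$. In one of the other modes, one column has norm at most $\operatorname{dist}$, so the product has norm $O(\omega\operatorname{dist})$. In the remaining mode, the product has entries $O(\omega^2)$. Lemma 6 bounds each term by
$$
C\,\frac{n\log^{3/2}n}{\sqrt p}\,\omega^4\operatorname{dist}=C\sqrt{\frac{\kappa^8\log^3n}{pn^2}}\;\operatorname{dist}.
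$$
The assumed sample size makes the total at most $0.1\operatorname{dist}$. $\square$

### C.3 Proof of Lemma 8

Let $\ell=n/r$ and $d=p^2\ell^3$. The assumptions give
$$
\log^2n\lesssim d\le c^2\kappa^4\le c^2n^{1/3}.
$$
In each mode, the diagonal-deleted Gram matrix is a positive multiple of
$$
\operatorname{diag}(K_1,\dots,K_{r-1},\kappa^{-2}K_r).
$$
Each $K_j$ is the off-diagonal part of $FF^\top$, for an $\ell\times\ell^2$ matrix $F$ of independent Bernoulli$(p)$ entries. We regard $K_j$ as the adjacency matrix of a multigraph.

If row $i$ of $F$ contains $h$ ones, the degree of vertex $i$ is conditionally $\operatorname{Bin}(h(\ell-1),p)$. Two Chernoff bounds show that, with high probability, all degrees lie in $[d/2,2d]$. In particular, every eigenvalue of the weak block is at most $2d/\kappa^2$.

For the strong blocks we use the elementary case of the Alon–Boppana argument. A ball of radius three has at most $4(2d)^3<\ell$ vertices when $c$ is small. There are thus two vertices whose closed neighborhoods are disjoint and have no edges between them.

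The principal submatrix on the closed neighborhood of $i$ is nonnegative. Testing it on $e_i+K_je_i/\|K_je_i\|$ shows that its top eigenvalue is at least $\|K_je_i\|\ge\sqrt{d/2}$. By interlacing, each strong block has two eigenvalues of at least $\sqrt{d/2}$.

For $c<1/3$ we have $\sqrt{d/2}>2d/\kappa^2$. The strong blocks therefore supply at least $2(r-1)\ge r$ eigenvalues above the entire spectrum of the weak block. Hence the top $r$ eigenvectors vanish on $I_r$, and the scaled projection preserves those zero rows. $\square$
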